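# AN EXPONENTIAL SPEED-UP FOR THE ADAPTIVE METROPOLIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

Every kernel used by the adaptive Metropolis (AM) algorithm of Haario et al. (2001) preserves the target distribution, but the adaptive process does not. We ask whether the resulting drift can carry AM through a bottleneck that stops each of its kernels, and show that it can. On a class of unimodal targets in $\mathbb R^d$, which need not be log-concave, AM behaves as an optimizer: from time of order $d$ to time of order $d^2$ it stays near the mode, even when started in equilibrium. For the mixture of normals studied by Schmidler and Woodard, this gives the exact threshold at which the time to find the narrow component changes from $O(d)$ to exponential, although the conductance is exponentially small on both sides. We also give a mixture of two normals on which AM mixes in at most $d^3$ steps, while random-walk Metropolis with any proposal, and parallel tempering with any temperatures, require exponential effort.

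*Keywords and phrases:* adaptive Metropolis, conductance, entropic barrier, hitting time, rapid mixing.

## 1. Introduction.

The adaptive Metropolis (AM) algorithm (Haario et al., 2001) is a random-walk Metropolis sampler whose proposal covariance is estimated from its own history. It is usually regarded as a way of finding a good kernel automatically. On that view AM may greatly outperform a badly tuned chain, but the best it can hope for is to match the chain tuned with hindsight. Its convergence theory fits this view, since it rests on comparison with chains whose adaptation has been stopped (Roberts and Rosenthal, 2007; Saksman and Vihola, 2010).

Schmidler and Woodard (henceforth SW) identified the one way in which an adaptive sampler could do qualitatively better. Such a sampler does not preserve its target, and their conductance bound carries a factor $\psi_A$ measuring how much this drift increases the flow into a set $A$. To cross an exponentially narrow bottleneck quickly, the drift must be exponentially large and suitably directed. SW argue that the usual methods, which adapt only the proposal, lack this property. They prove that AM is slowly mixing on certain mixtures of normals, using the rotational symmetry of AM on a single normal distribution. Symmetry determines the direction of the chain from the mode, but leaves its distance from the mode unknown. We ask what that distance does, and whether it can make $\psi_A$ exponentially large.

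Later work does not address this question. Pillai and Smith (2013) give finite-sample upper bounds for the equi-energy sampler, and Ebbers and Löwe (2019) prove its slow mixing on the Potts model. Brown and Rosenthal (2024) obtain subgeometric bounds for adaptive chains, including adaptive random-walk Metropolis. Hird et al. (2026) bound the cost of learning and then applying a preconditioner. For Markov chains, entropic barriers are known to defeat tempering (Woodard et al., 2009), and to defeat local samplers even on unimodal targets (Bandeira et al., 2023). Some algorithms are designed to cross such barriers (Skilling, 2006), and covariance adaptation is used deliberately in optimization (Hansen and Ostermeier, 2001). For AM itself, Vihola (2012) reports inaccurate estimates of normal quantiles as the dimension grows. Vihola (2011) studies a different degeneracy, that of the unregularized covariance estimate in fixed dimension.

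We show that the drift of AM is large and points toward the mode. Theorem 4.1 says that, for a long stretch of time, the chain lies in an arbitrarily small neighborhood of the mode on the scale $\sqrt d$, whatever entropic barriers it must cross to get there. For a normal target this is a severe bias (Corollary 4.1). For a target whose mass lies in a narrow peak it is an advantage, and gives rapid mixing (Theorem 4.2). To our knowledge this is the first proof that AM can be exponentially faster than every kernel in the family over which it adapts. None of the theorems of SW is contradicted, but their expectation about $\psi_A$ fails for AM.

Sections 2 and 3 define the algorithm, the targets and the drift ratio. Section 4 contains the general bounds, Section 5 applies them to two mixtures of normals, and Section 6 discusses their scope. The longer proofs are in the appendices.

## 2. The Algorithm and the Targets.

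We write $\pi$ for both the target distribution and a possibly unnormalized density of it. For a positive definite matrix $M$, let $|x|_M=(x^\top Mx)^{1/2}$.

### 2.1. *Adaptive Metropolis.*

Fix $\ell,\gamma>0$, not depending on $d$, and an initial period $n_0=n_0(d)\ge1$. Given $X_0,\dots,X_n$, set

$$\bar X_n=\frac1{n+1}\sum_{j=0}^nX_j,\qquad M_n=n\gamma \mathrm I_d+\sum_{j=0}^n(X_j-\bar X_n)(X_j-\bar X_n)^\top .$$

The proposal covariance is

$$\Sigma_n=\frac{\ell^2}{d}\,\mathrm I_d\quad(n<n_0),\qquad \Sigma_n=\frac{\ell^2}{dn}\,M_n\quad(n\ge n_0).$$

The algorithm proposes $X_n^*=X_n+\xi_n$, where $\xi_n=\Sigma_n^{1/2}\zeta_n$. It sets $X_{n+1}=X_n^*$ if $\pi(X_n^*)\ge U_n\pi(X_n)$, and $X_{n+1}=X_n$ otherwise. Here the $\zeta_n$ are standard normal vectors and the $U_n$ are uniform on $(0,1)$, all independent. We always take $\pi(X_0)>0$. This is the algorithm of Haario et al. (2001), who recommend $\ell=2.4$.

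With $Z_n=X_n-\bar X_n$ and $\kappa_n=(n+2)/(n+1)$, we have

$$X_{n+1}-\bar X_n=\kappa_nZ_{n+1},\qquad \bar X_{n+1}-\bar X_n=\frac{Z_{n+1}}{n+1},\qquad M_{n+1}-M_n=\gamma\mathrm I_d+\kappa_nZ_{n+1}Z_{n+1}^\top. \tag{1}$$

### 2.2. *Targets.*

Let $V\in C^2(\mathbb R^d)$ satisfy $V(0)=0$, $\nabla V(0)=0$ and $m\mathrm I_d\preceq\nabla^2V\preceq m'\mathrm I_d$. We assume:

**(A1)** $\pi$ is nonincreasing along every ray from the origin.

**(A2)** $\pi(y)\le Be^{-(V(y)-V(x))}\pi(x)$ whenever $V(y)\ge V(x)$.

The constants $0<m\le m'$ and $B\ge1$ do not depend on $d$. The algorithm commutes with translations, so placing the mode at the origin gives it no information.

The class contains every density $e^{-V}f(V)$ with $f$ nonincreasing. The function $f$ may depend on $d$, jump, or vanish. In particular the law of $V(X)$ under $\pi$ may have many modes, separated by exponentially deep valleys.

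Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $m,m',B,\ell,\gamma$ and the constant $R$ below, unless further dependence is indicated. Inequalities are asserted for all sufficiently large $d$.

## 3. Mixing Times and Drift.

Let $\pi_n$ be the law of $X_n$. As in SW, the mixing time is

$$\tau_\epsilon=\sup_{\pi_0}\min\{n:\|\pi_{n'}-\pi\|_{\rm TV}<\epsilon\text{ for all }n'\ge n\}.$$

Mixing is *rapid* if $\tau_\epsilon$ is polynomial in $d$ for each $\epsilon$. To keep the supremum finite, our results on $\tau_\epsilon$ concern targets of bounded support.

Let $T_\Sigma$ be the Metropolis kernel with $N_d(0,\Sigma)$ increments, and let $H_A=\min\{n:X_n\in A\}$. The best conductance of $A$ available in this family is

$$\Phi^*(A)=\sup_\Sigma\frac{\int_{A^c}T_\Sigma(x,A)\,\pi(dx)}{\pi(A)\pi(A^c)}.$$

SW define their drift ratio for resampling algorithms, and the following is its analogue for AM. Let $Y$ be the AM process with all moves into $A$ rejected, started from the conditional distribution $\pi|_{A^c}$. Let $\Sigma^Y_n$ be its proposal covariances, and set

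$$\psi_A=\frac{\sup_n E\,T_{\Sigma_n^Y}(Y_n,A)}{\sup_\Sigma\int T_\Sigma(y,A)\,\pi|_{A^c}(dy)}.$$

The processes $X$ and $Y$ can be coupled to agree before $H_A$. Hence, for $X_0\sim\pi|_{A^c}$,

$$\Pr(H_A\le n)\le n\,\psi_A\,\Phi^*(A). \tag{2}$$

If the covariances were chosen independently of the path, then $Y_n\sim\pi|_{A^c}$ for all $n$, and $\psi_A\le1$. So $\psi_A$ isolates the effect of feedback.

## 4. Bounds for Adaptive Metropolis.

Write $V_n=V(X_n)$, $\bar V_n=(n+1)^{-1}\sum_{j\le n}V_j$ and $n_1=n_0+d$.

**Theorem 4.1.** *For every $R,\eta>0$ there are $D$ and $d_0$, depending only on $R,\eta,m,m',B,\ell,\gamma$, with the following property. If $d\ge d_0$, the target satisfies (A1) and (A2), and $V(X_0)\le Rd$, then*

$$\Pr\Big(\max\{V_n,\bar V_n\}\le\eta d\ \text{ for all } n \text{ with } Dn_1\le n\le d^2/D\Big)\ge1-\eta .$$

There are two mechanisms. First, the recent path enters $\Sigma_n$, which keeps $X_n$ close to $\bar X_n$ in the metric of the proposal. If $V_n$ were far above $\bar V_n$, the gradient of $V$ would be very large in that metric, and the chain would move downhill. So the running average $\bar V_n$ can hardly increase. Second, the chain cannot remain at a high level of $V$, because rejections push it inward and the adaptation can absorb only a limited amount of this push. Lemmas A.3 and A.5 make these statements precise.

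*Proof.* Let $D$ be a large integer and put $n_*=Dn_1$. We may assume $n_*\le d^2/D$, since otherwise there is nothing to prove. Let $S$ be the stopping time of Lemma A.3. Let $F$ be the fraction of indices $j\in\{0,\dots,n_*\}$ with $j<S$ and $V_j\ge\eta d/4$. Applying Lemma A.5 to the blocks $[N,2N)$ with $N=2^in_1\le n_*$ gives

$$EF\le\frac1D+C_\eta\sum_N\frac N{n_*}\Big\{\Big(\frac dN\Big)^{1/4}+\Big(\frac N{d^2}\Big)^{1/8}\Big\}\le C_\eta D^{-1/8}.$$

The event in Lemma A.3(ii) has probability $1-o(1)$. On it, for $D$ large and $n_*\le n\le d^2/D$,

$$\max\{V_n,\bar V_n\}\le\bar V_{n_*}+CD^{-1/4}d\le\big(\eta/4+CF+CD^{-1/4}\big)d.$$

Markov's inequality for $F$ completes the proof once $D$ is large enough. □

The theorem is already informative for targets with no bottleneck, such as the standard normal.

**Corollary 4.1.** *Let $\pi\propto e^{-V}$ and $X_0\sim\pi$. If $n/n_1\to\infty$ and $n/d^2\to0$, then $|X_n|^2/d\to0$ in probability and $\|\pi_n-\pi\|_{\rm TV}\to1$.*

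*Proof.* Convexity gives $V(x/2)\le V(x)/2$. Thus $\int e^{-V/2}\le2^d\int e^{-V}$, and $\pi(V>2d)\le(2/e)^d$. Theorem 4.1 with $R=2$ shows that $V_n/d\to0$ in probability. On the other hand, comparing the volume of a ball with a normal integral gives $\pi(V\le\eta d)\le(2e\eta m'/m)^{d/2}$. This tends to zero for small $\eta$. □

### 4.1. *Rapid mixing.*

Suppose now that the mass of $\pi$ lies in a steep peak at the mode. Theorem 4.1 takes the chain into the peak. It stays there while the adaptation dies down, and then equilibrates.

**Theorem 4.2.** *Fix $0<b\le R$. There is $L_0=L_0(b,R,m,m',B,\ell,\gamma)$ such that the following holds for every fixed $L\ge L_0$. Suppose that $\pi$ satisfies (A1) and (A2), vanishes outside $\{V\le Rd\}$, and can be scaled so that*

$$e^{-LV(x)}\le\pi(x)\le Be^{-LV(x)}\qquad\text{whenever }V(x)\le bd. \tag{3}$$

*Then $\pi(V\le bd)\to1$. If $n_0=o(d^2)$, then also*

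$$\sup_{\pi_0}\ \sup_{n\ge d^3}\|\pi_n-\pi\|_{\rm TV}\to0 .$$

*In particular, for every $\epsilon>0$ we have $\tau_\epsilon\le d^3$ for all large $d$.*

The proof is in Appendix B. Between the levels $bd$ and $Rd$, nothing is assumed beyond (A1) and (A2).

## 5. Examples.

### 5.1. *A Threshold for the Mixture of Normals.*

Let $\nu_1=N_d(-\mu\mathbf 1_d,\sigma_1^2\mathrm I_d)$ and $\nu_2=N_d(\mu\mathbf 1_d,\sigma_2^2\mathrm I_d)$, with $\mu\ge0$ and $\sigma_1>\sigma_2$ fixed. Consider

$$\pi=\tfrac12\nu_1+\tfrac12\nu_2,\qquad A=\{x:\nu_2(x)>\nu_1(x)\}. \tag{4}$$

SW show that AM started from $\nu_1$ needs exponential time to reach $A$ when $\mu>2\sigma_1$ and $\sigma_1/\sigma_2<\sqrt e$. We locate the exact boundary. Let $\rho=\{2\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2)\}^{1/2}<1$.

**Theorem 5.1.** *For the target (4), $\pi(A)\to1/2$ and $\Phi^*(A)\le5\rho^d$ for large $d$. Let $X_0\sim\nu_1$ and $n_0=o(d^2)$.*

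*(i) If $2\mu^2<\sigma_2^2\log(\sigma_1/\sigma_2)$, then for every $\eta>0$ there is $D$ such that $\Pr(H_A\le Dn_1)\ge1-\eta$ for large $d$. Moreover $\psi_A\ge c\rho^{-d}/n_1$.*

*(ii) If $2\mu^2>\sigma_2^2\log(\sigma_1/\sigma_2)$, then $\Pr(H_A\le n)\le(n+1)e^{-cd}$ for all $n$ and large $d$.*

*The constants may depend on $\mu,\sigma_1,\sigma_2$.*

*Proof.* For every $z$, a normal integral gives $\int\{\nu_1(x)\nu_2(x+z)\}^{1/2}dx\le\rho^d$. Taking $z=0$ shows that $\nu_1(A)+\nu_2(A^c)\le\rho^d$. Hence $\pi(A)\to1/2$ and $\|\pi|_{A^c}-\nu_1\|_{\rm TV}\to0$. Since $\pi\le\nu_1$ on $A^c$ and $\pi\le\nu_2$ on $A$, we have, for $\xi\sim N_d(0,\Sigma)$,

$$\int_{A^c}T_\Sigma(x,A)\,\pi(dx)\le E\int\min\{\nu_1(x),\nu_2(x+\xi)\}\,dx\le\rho^d .$$

This bounds $\Phi^*(A)$.

Now move the origin to the mean of $\nu_1$, and put $V(x)=|x|^2/(2\sigma_1^2)$. Then

$$\Lambda(x):=\log\frac{\nu_2(x)}{\nu_1(x)}=\lambda d+\frac{2\mu}{\sigma_2^2}\,\mathbf 1_d\cdot x-\frac\delta2|x|^2,$$

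where $\lambda=\log(\sigma_1/\sigma_2)-2\mu^2/\sigma_2^2$ and $\delta=\sigma_2^{-2}-\sigma_1^{-2}>0$.

(i) Here $\lambda>0$, so $A$ contains $\{V\le\eta d\}$ for all small $\eta$. Define

$$\tilde\pi=\tfrac12\nu_1\,(1+e^{\min\{\Lambda,0\}}).$$

The function $\min\{\Lambda,0\}$ is concave and is largest at the origin, so it is nonincreasing along rays. Thus $\tilde\pi$ satisfies (A1), and (A2) with $B=2$. Also $V(X_0)\le d$ with probability $1-o(1)$. By Theorem 4.1, for suitable $D$, the AM process with target $\tilde\pi$ enters $A$ by time $Dn_1$ with probability at least $1-\eta$.

We have $\pi=\tilde\pi$ on $A^c$ and $\pi\ge\tilde\pi$ on $A$. Run the two processes with the same $X_0$, $\zeta_n$ and $U_n$. They agree until the process for $\pi$ enters $A$, so that process enters no later. The bound on $\psi_A$ follows from (2).

(ii) This part is the argument of SW, applied to a better choice of set. Here $\lambda<0$. The set $A'=\{\Lambda>\lambda d/2\}$ contains $A$, and each $x\in A'$ satisfies

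$$\frac{2\mu}{\sigma_2^2}\,\mathbf 1_d\cdot x>\frac{|\lambda|d+\delta|x|^2}2\ge(|\lambda|\delta d)^{1/2}|x| .$$

So the cosine of the angle between $x$ and $\mathbf 1_d$ exceeds a positive constant. By concentration on the sphere, every rotation-invariant distribution gives $A'$ mass at most $e^{-cd}$.

For the AM process with target $\nu_1$, the initial state and every proposal have rotation-invariant laws. The probability that the initial state or one of the first $n$ proposals lies in $A'$ is therefore at most $(n+1)e^{-cd}$. Between points outside $A'$, the acceptance probabilities for $\pi$ and $\nu_1$ differ by at most $e^{\lambda d/2}$. Coupling the two processes gives $\Pr(H_A\le n)\le(n+1)e^{-cd}+ne^{\lambda d/2}$, and the claim follows on decreasing $c$. □

Thus, apart from the boundary case, AM finds the narrow component quickly exactly when that component has the higher density at the center of the wide one. The conductance does not detect this transition.

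### 5.2. *An Exponential Speed-up in Mixing Time.*

Reaching $A$ is not enough for mixing on (4), because the chain must also return. So consider a mixture of $N_d(0,\mathrm I_d)$ and $N_d(0,L^{-1}\mathrm I_d)$ in which the wide component is metastable:

$$\pi(x)=\Big\{e^{-(|x|^2-d/4)/2}+e^{-L(|x|^2-d/4)/2}\Big\}\mathbf 1_{\{|x|^2\le4d\}}. \tag{5}$$

By a *non-adaptive sampler* we mean $I\ge1$ chains on this ball, with targets $\pi^{\beta_i}$, where $\beta_1=1$ and $\beta_i\in[0,1]$. At each iteration every chain makes one Metropolis move with a symmetric random-walk proposal, and Metropolis swaps between chains are allowed. The increment laws may vary with the chain and the iteration, but are chosen independently of the path. Mixing refers to the first chain. This class includes every $T_\Sigma$, and parallel tempering based on such kernels.

**Theorem 5.2.** *Fix $\ell,\gamma>0$ and a sufficiently large constant $L$. On the target (5), for all large $d$:*

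*(i) AM with $n_0=o(d^2)$ has $\tau_\epsilon\le d^3$, for any fixed $\epsilon>0$;*

*(ii) every non-adaptive sampler has $\tau_{1/2}\ge(4/3)^d/(10I)$.*

*Proof.* For (i), apply Theorem 4.2 with $V=|x|^2/2$, $B=2$, $b=1/8$ and $R=2$. That theorem also gives $\pi(A)\to1$, where $A=\{|x|^2\le d/4\}$.

For (ii), start the chains independently from their targets conditioned on $A^c$. This product measure is preserved by swaps, and by Metropolis moves in which entries to $A$ are rejected. It therefore dominates, at all times, the law of the sampler killed when some chain enters $A$.

A random-walk proposal $Q$ satisfies $\int Q(x,A)\,dx=\mathrm{vol}(A)$. With the scaling in (5), $\pi\le2$ on $A^c$. Also $\pi\ge e^{-3d/8}$ on $\{d/4<|x|^2\le d\}$, a set of volume $(2^d-1)\mathrm{vol}(A)$. So the probability that a given move is the first entry to $A$ is at most

$$\frac{\int_{A^c}\pi(x)^{\beta_i}Q(x,A)\,dx}{\int_{A^c}\pi(x)^{\beta_i}dx}\le\frac{2e^{3d/8}}{2^d-1}\le4\,(3/4)^d .$$

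For $n\le(4/3)^d/(10I)$ it follows that $\pi_n(A)\le0.4$, while $\pi(A)\ge0.9$. □

Part (ii) applies even to a chain that replays the covariances $\Sigma_0,\Sigma_1,\dots$ recorded from an independent run of AM. The speed-up comes from the dependence of the covariances on the chain's own path.

## 6. Conclusions.

The drift ratio of SW can be exponentially large for the original adaptive Metropolis algorithm. It therefore cannot be removed from conductance bounds for adaptive samplers, even when every kernel is reversible for the same target and only the proposal is adapted. The same drift is harmful on ordinary targets: by Corollary 4.1, an exact sample from a normal distribution becomes an asymptotically singular one after adaptation.

The results have limits. They are asymptotic in $d$ with $\gamma$ fixed, and we have not tracked the constants. The speed-up in Theorem 5.2 is an escape from a metastable region of exponentially small mass. It does not show that AM can weight several substantial modes correctly. In particular, Theorem 5.1(i) leaves open the conjecture of SW that AM is slowly mixing on (4) for all parameter values. It does show that, below the threshold, a proof cannot rest on a failure to find the narrow component. We also do not know whether Theorem 4.2 holds whenever the peak carries almost all of the mass, without requiring $L$ to be large.

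## APPENDIX A: RESULTS FOR PROOF OF THEOREM 4.1

Assume (A1), (A2), $V(X_0)\le Rd$ and $n_1\le d^2$. Let $E_n$ denote expectation given the history up to $X_n$. Note that $\Sigma_n\succeq(c/d)\mathrm I_d$ always. Define

$$s_n=|\nabla V(X_n)|_{\Sigma_n},\qquad u_n=-\Sigma_n^{-1}E_n(X_{n+1}-X_n),\qquad q_n=|Z_n|^2_{M_n^{-1}},\qquad\theta=\frac1{20B}.$$

**Lemma A.1.** *We always have $E_ne^{\theta(V_{n+1}-V_n)}\le2$ and $|u_n|_{\Sigma_n}\le1$. If $\operatorname{tr}\Sigma_n\le K$, then:*

*(a) $E_ne^{\theta(V_{n+1}-V_n)}\le e^{-1/100}$ whenever $s_n\ge s_*(K):=10m'K+1/\theta$;*

*(b) $E_n(V_{n+1}-V_n)\le B+\log B+m'K/2-s_n/3$;*

*(c) for every $\eta>0$ there is $c_\eta>0$, depending also on $K$, such that*

$$X_n\cdot u_n\ge\frac{c_\eta d}{1+s_n}\mathbf 1_{\{V_n\ge\eta d\}}-\sqrt{2d}.$$

*Proof.* Drop the index $n$. Write $x=X_n$, $g=\nabla V(x)$ and $\Delta=V(x+\xi)-V(x)$, and let $J$ be the indicator of acceptance. Then $g\cdot\xi\sim N(0,s^2)$ and

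$$g\cdot\xi\le\Delta\le g\cdot\xi+m'|\xi|^2/2. \tag{6}$$

By (A2), a proposal with $\Delta\ge0$ is accepted with probability at most $Be^{-\Delta}$, and one with $\Delta\le-\log B$ is always accepted. Since $e^{\theta z}-1\le\theta e^z$ for $z\ge0$, uphill moves contribute at most $\theta B=1/20$ to $E(e^{\theta\Delta J}-1)$. Also $|u|_\Sigma=|E(\zeta J)|\le1$. This proves the first two claims.

(a) The event $\{g\cdot\xi\le-s,\ |\xi|^2\le20K\}$ has probability at least $1/10$. On it $\Delta\le-1/\theta$, and the move is accepted. Hence $Ee^{\theta\Delta J}\le1+1/20-(1-e^{-1})/10\le e^{-1/100}$.

(b) We have $\Delta J\le\Delta^+J-\Delta^-+\log B$ and $E(\Delta^+J)\le B$. By (6), $E\Delta^-\ge E(g\cdot\xi)^--m'K/2\ge s/3-m'K/2$.

(c) Let $\varphi$ be the density of $X^*=x+\xi$, and put $p(y)=|y|^d\varphi(y)$. Given $U$, the acceptance region is bounded and, by (A1), star-shaped about the origin. Let $r(\omega)$ be its radius in the unit direction $\omega$. At $y=t\omega$,

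$$\partial_t\,p(t\omega)=t^{d-1}\varphi(y)\{d-y^\top\Sigma^{-1}(y-x)\}.$$

Integration in polar coordinates gives

$$\Gamma(U):=\int p\big(r(\omega)\omega\big)\,d\omega=E\big[(d-x^\top\Sigma^{-1}\xi-|\zeta|^2)J\mid U\big].$$

Since $E\big||\zeta|^2-d\big|\le\sqrt{2d}$, we get $x\cdot u\ge E\Gamma(U)-\sqrt{2d}$. As $\Gamma\ge0$, it suffices to show that $\Gamma(U)\ge cV(x)/(1+s)$ when $U\ge1/2$ and $V(x)\ge\eta d$. For the rest of this proof, constants may depend on $\eta$ and $K$.

Let $\mathcal S$ be the set of $y$ satisfying

$$0\le V(y)-V(x)\le1+5m'K,\qquad|y^\top\Sigma^{-1}(y-x)|\le3|x|_{\Sigma^{-1}}+4d+1 .$$

The last bound is at most $CV(x)$, because $|x|^2_{\Sigma^{-1}}\le CdV(x)$ and $d\le V(x)/\eta$. Write $\zeta=z\Sigma^{1/2}g/s+\zeta'$, where $z$ is standard normal and $\zeta'$ is the independent orthogonal part. By Markov's inequality, each of

$$|\Sigma^{1/2}\zeta'|^2\le4K,\qquad|\zeta'|^2\le4d,\qquad|x^\top\Sigma^{-1/2}\zeta'|\le2|x|_{\Sigma^{-1}}$$

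fails with probability at most $1/4$. If all three hold and $0<z<1/(1+s)$, then $|\xi|^2\le10K$ and $X^*\in\mathcal S$. Thus $\Pr(X^*\in\mathcal S)\ge c/(1+s)$.

When $U\ge1/2$, (A2) gives $|V(r(\omega)\omega)-V(x)|\le\log(2B)$. Convexity gives $V(ay)\ge aV(y)$ for $a\ge1$. So two points on one ray, with values of $V$ within $O(1)$ of $V(x)$, differ by a factor $1+O(1/V(x))$. This has two consequences. First, $\int\mathbf 1_{\mathcal S}(t\omega)\,dt/t\le C/V(x)$. Second, if $y=t\omega\in\mathcal S$ and $r(\omega)\omega=ay$, then

$$\log\frac{p(ay)}{p(y)}=d\log a-(a-1)\,y^\top\Sigma^{-1}(y-x)-\tfrac12(a-1)^2|y|^2_{\Sigma^{-1}}\ge-C .$$

Therefore

$$\frac c{1+s}\le\Pr(X^*\in\mathcal S)=\iint\mathbf 1_{\mathcal S}(t\omega)\,p(t\omega)\,\frac{dt}t\,d\omega\le\frac{C\,\Gamma(U)}{V(x)}.\qquad\square$$

The next lemma uses nothing about the target or the acceptance rule. Its time scale $\sqrt n$ also appears in the analysis of AM on a flat target by Vihola (2011).

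**Lemma A.2.** *There is $C_0=C_0(\ell)$ such that, with probability $1-o(1)$, $q_n\le C_0n^{-1/2}$ for all $n_1\le n\le d^2$.*

*Proof.* Put $k=\lfloor\sqrt n\rfloor\le d$ and $j=n-k\ge\max\{n_0,n/2\}$. For $j\le i\le n$ let $a_i=|X_i-X_j|_{M_i^{-1}}$, and let $a$ be the largest of these. The matrices $M_i$ increase, and $\xi_i=\ell(di)^{-1/2}M_i^{1/2}\zeta_i$. Whether or not the proposal is accepted,

$$a_{i+1}^2\le a_i^2+\frac{2\ell}{\sqrt{dj}}\,a_i|z_i|+\frac{\ell^2}{dj}|\zeta_i|^2 .$$

Here $z_i$ is the component of $\zeta_i$ along a unit vector determined by the past. The $z_i$ are therefore independent standard normals.

Outside an event of probability $2e^{-ck}$, we have $\sum_{i=j}^{n-1}|z_i|\le k$ and $\sum_{i=j}^{n-1}|\zeta_i|^2\le2kd$. Then $a^2\le2\ell k(dj)^{-1/2}a+2\ell^2k/j$, and so

$$a^2\le\frac{4\ell^2k^2}{dj}+\frac{4\ell^2k}j\le\frac{16\ell^2k}n .$$

If $q_n>0$, let $e=M_n^{-1}Z_n/\sqrt{q_n}$. Since $|e|_{M_n}=1$, we have $\sum_{i\le n}\{e\cdot(X_i-\bar X_n)\}^2\le1$. Hence some $i\in[j,n]$ has $|e\cdot(X_i-\bar X_n)|\le k^{-1/2}$. For this $i$,

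$$\sqrt{q_n}=e\cdot Z_n\le k^{-1/2}+|X_n-X_i|_{M_n^{-1}}\le k^{-1/2}+2a\le Cn^{-1/4}.$$

Since $k\ge\lfloor\sqrt d\rfloor$, a union bound over $n$ finishes the proof. □

Whenever $n\ge n_1$ and $q_n\le C_0n^{-1/2}$, convexity of $V$ gives, with $C_1=\sqrt{C_0}/\ell$,

$$|Z_n|_{\Sigma_n^{-1}}\le C_1d^{1/2}n^{1/4},\qquad V_n-\bar V_n\le V_n-V(\bar X_n)\le\nabla V(X_n)\cdot Z_n\le C_1d^{1/2}n^{1/4}s_n. \tag{7}$$

**Lemma A.3.** *There are constants $K$ and $c_1\in(0,1]$, and a stopping time $S\ge n_1$, with the following properties.*

*(i) For $n_1\le n<S$ we have $\bar V_n\le Cd$, $q_n\le C_0n^{-1/2}$ and $\operatorname{tr}\Sigma_n\le K$. For $N\ge n_1$,*

$$E\sum_{n_1\le n<N\wedge S}s_n\le CN. \tag{8}$$

*(ii) With probability $1-o(1)$, we have $S>c_1d^2$, $V_n\le Cd$ for all $n\le c_1d^2$, and*

$$\max\{V_n,\bar V_n\}\le\bar V_j+Cd^{1/2}n^{1/4}\qquad\text{whenever }Cn_1\le j\le n\le c_1d^2 .$$

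*Proof.* For $n<n_0$ we have $\operatorname{tr}\Sigma_n=\ell^2$ and $s_n^2\ge2m\ell^2V_n/d$. Choose $R'\ge R$ so that $V_n\ge R'd$ implies $s_n\ge s_*(\ell^2)$ in this period. Lemma A.1 then gives $Ee^{\theta V_{n+1}}\le Ee^{\theta V_n}+2e^{\theta R'd}$ for $n<n_0$. Each of the next $d$ steps at most doubles this expectation. So for a suitable constant $R_0$, the event $\mathcal E=\{\max_{n\le n_1}V_n\le R_0d\}$ has probability $1-o(1)$.

Put $R_1=R_0+5R_0^2+1$. Off $\mathcal E$ let $S=n_1$. On $\mathcal E$ let $S$ be the first $n\ge n_1$ at which $\bar V_n>R_1d$ or $q_n>C_0n^{-1/2}$. Since $|x|^2\le2V(x)/m$, for $n_1\le n<S$ we have

$$\operatorname{tr}\Sigma_n\le K:=\ell^2(\gamma+4R_1/m).$$

Sum Lemma A.1(b) from $n_1$ to $N\wedge S$, and use $V\ge0$ and $V_{n_1}\le R_0d\le R_0N$ on $\mathcal E$. This gives (8).

For (ii), put $Q_n=(V_n-\bar V_n)^+$ and $h_n=C_1s_*(K)d^{1/2}n^{1/4}$. We have

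$$Q_{n+1}\le(V_{n+1}-\bar V_n)^+\le(Q_n+V_{n+1}-V_n)^+.$$

For $n_1\le n<S$, (7) shows that $Q_n\ge h_n$ forces $s_n\ge s_*(K)$. By Lemma A.1,

$$E_ne^{\theta Q_{n+1}}\le e^{-1/100}e^{\theta Q_n}+3e^{\theta h_n}.$$

Iterating, and using that $h_n$ increases,

$$E\big[e^{\theta Q_n};\,\mathcal E,\ n\le S\big]\le e^{\theta R_0d-(n-n_1)/100}+Ce^{\theta h_n}.$$

Now $h_n\ge cd^{3/4}$ and $100\theta\le5$. By Markov's inequality and a union bound, with probability $1-o(1)$,

$$Q_n\le2h_n+R_0d\,\mathbf 1_{\{n<n_1+5R_0d\}}\qquad\text{for all }n_1\le n\le S\wedge d^2. \tag{9}$$

Work on the intersection of (9), $\mathcal E$ and the event of Lemma A.2. We have $\bar V_n-\bar V_{n-1}=(V_n-\bar V_n)/n\le Q_n/n$, and $\sum_{i\le n}2h_i/i\le8h_n$. Hence

$$\bar V_n\le(R_0+5R_0^2)d+8h_n\qquad\text{for }n_1\le n\le S\wedge d^2.$$

Choose $c_1$ so that $8h_n\le d$ for $n\le c_1d^2$. Neither stopping condition can then occur by time $c_1d^2$, so $S>c_1d^2$. Also $V_n\le\bar V_n+Q_n\le Cd$ for $n_1\le n\le c_1d^2$. Finally, for $n_1+5R_0d\le j\le n\le c_1d^2$, (9) gives $\bar V_n\le\bar V_j+8h_n$ and $V_n\le\bar V_n+2h_n$. □

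To show that the chain cannot linger at a high level, we test its increments against $w_n=M_n^{-1}\bar X_n$. The next bound is deterministic. Its proof uses a potential of the kind familiar from recursive least squares (Lai and Wei, 1982).

**Lemma A.4.** *If $n_1\le N\le N'\le2N$ and $N'<S$, then*

$$\Big|\sum_{n=N}^{N'-1}w_n\cdot(X_{n+1}-X_n)\Big|\le C\sqrt{d/N}.$$

*Proof.* Put $G_n=\bar X_n\cdot w_n$ and $y_n=w_n\cdot Z_n$. For $N\le n\le N'$ we have $|\bar X_n|^2\le2\bar V_n/m\le Cd$ and $M_n\succeq n\gamma\mathrm I_d$. Thus $G_n\le Cd/N$ and $|y_n|\le\sqrt{G_nq_n}\le C\sqrt{d/N}$.

Take $w=w_{n+1}$ in the identity $G_n=\max_w(2w\cdot\bar X_n-w^\top M_nw)$. By (1),

$$G_n\ge G_{n+1}-\frac{2y_{n+1}}{n+1}+y_{n+1}^2\ge G_{n+1}+\frac{y_{n+1}^2}2-\frac2{(n+1)^2}.$$

Summing gives

$$\sum_{n=N}^{N'-1}y_{n+1}^2\le2G_N+4/N\le Cd/N. \tag{10}$$

Let $y_n'=\kappa_nw_n\cdot Z_{n+1}$, so that $w_n\cdot(X_{n+1}-X_n)=y_n'-y_n$. Again by (1),

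$$M_{n+1}(w_{n+1}-w_n)=\Big(\frac1{n+1}-y_n'\Big)Z_{n+1}-\gamma w_n .$$

Multiplying by $Z_{n+1}^\top M_{n+1}^{-1}$ yields

$$y_{n+1}=(\kappa_n^{-1}-q_{n+1})\,y_n'+\frac{q_{n+1}}{n+1}-\gamma Z_{n+1}^\top M_{n+1}^{-1}w_n .$$

The last term has absolute value at most $\gamma\sqrt{q_{n+1}}\,|w_n|_{M_n^{-1}}\le\sqrt{q_{n+1}G_n}/n$. Since $q_{n+1}\le C_0N^{-1/2}$, it follows that

$$|y_n'-y_{n+1}|\le CN^{-1/2}|y_{n+1}|+CN^{-1}\sqrt{d/N}.$$

The sum in the lemma equals $y_{N'}-y_N+\sum_n(y_n'-y_{n+1})$. Now apply (10) and the Cauchy–Schwarz inequality. □

**Lemma A.5.** *For every $\eta>0$ and $N\ge n_1$,*

$$\frac1N\sum_{n=N}^{2N-1}\Pr(V_n\ge\eta d,\ n<S)\le C_\eta\Big\{\Big(\frac dN\Big)^{1/4}+\Big(\frac N{d^2}\Big)^{1/8}\Big\}.$$

*Proof.* All sums below run over $N\le n<2N$. Consider $\sum\mathbf 1_{\{n<S\}}w_n\cdot(X_{n+1}-X_n)$. Lemma A.4 bounds this sum apart from a possible last term with $n=S-1$. That term is at most $\{\sum\mathbf 1_{\{n<S\}}(w_n\cdot\xi_n)^2\}^{1/2}$ in absolute value. Since $E_n(w_n\cdot\xi_n)^2=\ell^2G_n/(dn)\le CN^{-2}$ for $n<S$, its expected absolute value is at most $CN^{-1/2}$.

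On the other hand, $E_n\{w_n\cdot(X_{n+1}-X_n)\}=-\ell^2\,\bar X_n\cdot u_n/(dn)$. Hence

$$\sum\frac1nE[\bar X_n\cdot u_n;\,n<S]\le Cd\sqrt{d/N}.$$

For $n<S$, (7) and $|u_n|_{\Sigma_n}\le1$ give $|Z_n\cdot u_n|\le Cd^{1/2}N^{1/4}$. Write $X_n=\bar X_n+Z_n$ and apply Lemma A.1(c) to obtain

$$\frac1N\sum E\Big[\frac1{1+s_n};\ V_n\ge\eta d,\ n<S\Big]\le C_\eta\Big\{\Big(\frac dN\Big)^{1/2}+\Big(\frac N{d^2}\Big)^{1/4}\Big\}.$$

By (8), $N^{-1}\sum E[1+s_n;\,n<S]\le C$. The Cauchy–Schwarz inequality gives the result. □

## APPENDIX B: PROOF OF THEOREM 4.2

We use one result on Markov chains.

**Theorem A.** (Andrieu et al., 2024, Theorem 8 and Lemma 15.) *Let $\nu$ have a positive density on $\mathbb R^d$. Suppose that, for an increasing function $F$ on $(0,1/2]$, every measurable partition $E_1,E_2,E_3$ with $\nu(E_1),\nu(E_2)>0$ satisfies*

$$\nu(E_3)\ge\operatorname{dist}(E_1,E_2)\,F(\min\{\nu(E_1),\nu(E_2)\}).$$

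*Let $P$ be $\nu$-reversible and positive semidefinite on $L^2(\nu)$. Suppose that $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-a$ whenever $|x-y|\le\delta$. Then for $0<\nu(E)\le1/2$,*

$$\frac{\int_EP(x,E^c)\,\nu(dx)}{\nu(E)}\ge\frac a4\min\Big\{1,\frac{\delta F(\nu(E)/2)}{\nu(E)}\Big\}.$$

*Let $\phi(v)$ be the infimum of the left side over $0<\nu(E)\le v$, and suppose $\phi(1/2)>0$. If $\chi_0=\chi^2(\nu_0,\nu)$ and $0<\epsilon<8$, then $\chi^2(\nu_0P^t,\nu)\le\epsilon$ whenever*

$$t\ge2+4\int_{\min\{4/\chi_0,\,1/2\}}^{1/2}\frac{dv}{v\,\phi(v)^2}+\frac{\log(8/\epsilon)}{\phi(1/2)^2}.$$

Because the support lies in $\{V\le Rd\}$, we always have $\operatorname{tr}\Sigma_n\le K$ and $\Sigma_n\succeq\sigma^2\mathrm I_d$ with $\sigma^2=c/d$. Neither $K$ nor $c$ depends on $L$. Put $k=\lceil d\log^2d\rceil$. All $o(1)$ terms below are uniform in $X_0$ and in $n\ge d^3$.

*Step 1: downhill moves.* We claim that there is $p\in(0,1)$, not depending on $L$ or $d$, such that $V$ decreases by at least $1$ with conditional probability at least $p$ whenever $V_n\ge bd/4$.

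Let $g=\nabla V(X_n)$. Since $|g|^2\ge2mV_n$, we have $\sigma|g|\ge c_2$ for a constant $c_2>0$ depending on $b$. Write $\xi_n=\xi'+\sigma zg/|g|$, where $z$ is standard normal and $\xi'$ is an independent centered normal vector. By symmetry and Markov's inequality, the event $\{g\cdot\xi'\le0,\ |\xi'|^2\le2K\}$ has probability at least $1/4$. On it, for $z<0$, (6) gives

$$V(X_n^*)-V_n\le c_2z+2m'K+m'\sigma^2z^2 .$$

Let $z_0=(2m'K+2+\log B)/c_2$. For $z\in[-z_0-1,-z_0]$ and large $d$, the right side is at most $-1-\log B$, so the move is accepted. This proves the claim.

*Step 2: confinement.* Put

$$W=\min\{V,bd\},\qquad\vartheta=\frac p{2B},\qquad\Psi=e^{\vartheta LW},\qquad\kappa=\frac{\vartheta Lb}4 .$$

Choose $L_0$ so that every $L\ge L_0$ satisfies

$$\vartheta L\ge1,\qquad\kappa>R\log(1/p),\qquad Lb/2>\log(2R/b). \tag{11}$$

By (A1) and (3), $\pi(y)\le Be^{-LW(y)}$ for all $y$. So a move from $x$ with $V(x)\le bd$ to $y$ is accepted with probability at most $Be^{-L(W(y)-W(x))}$. As in Lemma A.1, uphill moves from such a state contribute at most $\vartheta B=p/2$ to $E_n\Psi(X_{n+1})/\Psi(X_n)-1$. If also $V_n\ge bd/4$, downhill moves contribute at most $-p(1-e^{-1})$. Hence

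$$E_n\Psi(X_{n+1})\le\Psi(X_n)+e^{\kappa d}\qquad\text{whenever }V_n\le3bd/4 .$$

Consider any stopping time at which $V\le bd/4$. By optional stopping, the probability that $V$ exceeds $3bd/4$ in the next $t$ steps is at most $(t+1)e^{-2\kappa d}$.

*Step 3: the chain is in the peak at all late times.* We show that

$$\Pr\big(V_j\le3bd/4\text{ for all }n-k\le j\le n\big)=1-o(1). \tag{12}$$

By Step 2, it suffices that with probability $1-o(1)$ the chain visits $\{V\le bd/4\}$ between times $(n-e^{\kappa d})^+$ and $n-k$.

If $n\le e^{\kappa d}$, this follows from Theorem 4.1, which gives such a visit before time $d^2$. If $n>e^{\kappa d}$, divide the interval into blocks of length $\lceil Rd\rceil$. By Step 1, each block contains a visit with conditional probability at least $p^{\lceil Rd\rceil}$. There are at least $e^{\kappa d}/(2\lceil Rd\rceil)$ blocks, so (11) gives the claim.

*Step 4: stopping the adaptation.* This comparison follows Roberts and Rosenthal (2007). Put $j=n-k$. By (1) and the bound on the support, the Frobenius norm satisfies $\|\Sigma_i-\Sigma_j\|_F\le Ck/n$ for $j\le i\le n$. The relative entropy between $N_d(0,\Sigma_i)$ and $N_d(0,\Sigma_j)$ is at most its symmetrized version,

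$$\tfrac12\operatorname{tr}\{\Sigma_j^{-1}(\Sigma_i-\Sigma_j)\Sigma_i^{-1}(\Sigma_i-\Sigma_j)\}\le Cd^2k^2/n^2 .$$

Condition on the history up to time $j$. By the chain rule and Pinsker's inequality, the law of $(X_j,\dots,X_n)$ is within total variation $Cdk^{3/2}/n=o(1)$ of that of the Markov chain with kernel $T_{\Sigma_j}$ started at $X_j$.

Let $\hat\pi$ have density equal to $\pi$ on $\{V\le bd\}$ and to $e^{-LV}$ elsewhere. Let $P$ be the Metropolis kernel for $\hat\pi$ with covariance $\Sigma_j$. From a state with $V\le3bd/4$, the kernels $P$ and $T_{\Sigma_j}$ treat proposals in $\{V\le bd\}$ identically. Both accept any other proposal with probability at most $Be^{-Lbd/4}$. Together with (12), this gives

$$\|\pi_n-E\,P^k(X_j,\cdot)\|_{\rm TV}=o(1). \tag{13}$$

Next, convexity gives $\{V\le Rd\}\subset(2R/b)\{V\le bd/2\}$ and $\int e^{-LV/2}\le2^d\int e^{-LV}$. Hence the normalized measures satisfy

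$$\pi(V>bd)\le B(2R/b)^de^{-Lbd/2},\qquad\hat\pi(V>bd)\le2^de^{-Lbd/2}.$$

Both bounds tend to zero by (11). Thus $\pi(V\le bd)\to1$ and $\|\hat\pi-\pi\|_{\rm TV}\to0$.

*Step 5: mixing within the peak.* Constants may now depend on $L$ and $b$. We verify the conditions of Theorem A for $P$ and $\hat\pi$.

The measure proportional to $e^{-LV}$ is strongly log-concave. It therefore satisfies the partition inequality with $F(v)=cv\sqrt{\log(1/v)}$ (Bakry and Ledoux, 1996; Andrieu et al., 2024, Lemma 14). The density of $\hat\pi$ relative to it lies in $[1/B,B]$, so $\hat\pi$ satisfies the inequality with $F/B^2$.

From any state, with probability at least $1/4$ the increment has $\nabla V\cdot\xi\le0$ and $|\xi|^2\le2K$. So the acceptance rate is at least $\alpha=e^{-Lm'K}/(4B)$. If $\hat\pi(x)\ge\hat\pi(y)$, every proposed point is at least as likely to be accepted from $y$ as from $x$. Consequently

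$$\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-\alpha+\|N_d(x,\Sigma_j)-N_d(y,\Sigma_j)\|_{\rm TV}\le1-\alpha/2$$

whenever $|x-y|\le\alpha\sigma$. The operator $P$ is positive semidefinite. Indeed, the normal proposal density and $\min\{\hat\pi(x),\hat\pi(y)\}$ are positive semidefinite kernels, so is their product, and rejection adds a nonnegative multiplication operator. Theorem A now gives

$$\phi(v)\ge c\min\{1,\sqrt{\log(1/v)/d}\}.$$

Start $P$ at $x$ with $V(x)\le bd$. The time of the first acceptance is geometric with parameter at least $\alpha$. It is independent of the accepted point, whose law we call $\nu_0$. The proposal density is at most $(Cd)^{d/2}$, and the normalized density satisfies $\hat\pi(x)\ge e^{-Cd}$. Hence

$$\frac{d\nu_0}{d\hat\pi}\le\frac{(Cd)^{d/2}}{\alpha\,\hat\pi(x)}\le e^{Cd\log d}.$$

By Theorem A, $\chi^2(\nu_0P^t,\hat\pi)\le1/d$ for $t\ge Cd\log d$. Since $k/2$ exceeds this bound for large $d$,

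$$\|P^k(x,\cdot)-\hat\pi\|_{\rm TV}\le(1-\alpha)^{\lfloor k/2\rfloor}+d^{-1/2},$$

uniformly in such $x$ and in $\Sigma_j$. Combining this with (12), (13) and $\|\hat\pi-\pi\|_{\rm TV}\to0$ proves the theorem. □

## REFERENCES

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024), "Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles," *Annals of Applied Probability*, 34, 4022–4071. Numbering as in arXiv:2211.08959.

Bakry, D., and Ledoux, M. (1996), "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Inventiones Mathematicae*, 123, 259–281.

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023), "On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions," *Philosophical Transactions of the Royal Society A*, 381, 20220150.

Brown, A., and Rosenthal, J. S. (2024), "Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo," arXiv:2411.17084.

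Ebbers, M., and Löwe, M. (2019), "Equi-energy sampling does not converge rapidly on the mean-field Potts model with three colors close to the critical temperature," arXiv:1904.00394.

Haario, H., Saksman, E., and Tamminen, J. (2001), "An adaptive Metropolis algorithm," *Bernoulli*, 7, 223–242.

Hansen, N., and Ostermeier, A. (2001), "Completely derandomized self-adaptation in evolution strategies," *Evolutionary Computation*, 9, 159–195.

Hird, M., Maire, F., and Negrea, J. (2026), "A non-asymptotic analysis for learning and applying a preconditioner in MCMC," arXiv:2602.10714.

Lai, T. L., and Wei, C. Z. (1982), "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, 10, 154–166.

Pillai, N. S., and Smith, A. (2013), "Finite sample properties of adaptive Markov chains via curvature," arXiv:1309.6699.

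Roberts, G. O., and Rosenthal, J. S. (2007), "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *Journal of Applied Probability*, 44, 458–475.

Saksman, E., and Vihola, M. (2010), "On the ergodicity of the adaptive Metropolis algorithm on unbounded domains," *Annals of Applied Probability*, 20, 2178–2203.

Schmidler, S. C., and Woodard, D. B., "Lower bounds on the convergence rates of adaptive MCMC methods," manuscript, Duke University and Cornell University.

Skilling, J. (2006), "Nested sampling for general Bayesian computation," *Bayesian Analysis*, 1, 833–859.

Vihola, M. (2011), "Can the adaptive Metropolis algorithm collapse without the covariance lower bound?," *Electronic Journal of Probability*, 16, 45–75.

Vihola, M. (2012), "Robust adaptive Metropolis algorithm with coerced acceptance rate," *Statistics and Computing*, 22, 997–1008.

Woodard, D. B., Schmidler, S. C., and Huber, M. (2009), "Sufficient conditions for torpid mixing of parallel and simulated tempering," *Electronic Journal of Probability*, 14, 780–804.
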